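# The Price of Borrowing Electronic Medical Records in Digital Clinical Trials with Imperfect Transportability

Claude

*Autonomous unpublished manuscript*

## Abstract

Electronic medical records (EMRs) can stand in for part of a trial's control arm. When several subpopulation effects are estimated, Stein shrinkage seems to make this free, since it improves on the trial-only estimator however biased the records are. That guarantee requires the trial to be unbiased for the target population. Ruan et al. (2024) instead allow the trial an unidentifiable bias of size at most $\Gamma$. We study their criterion, the worst-case sum of subpopulation mean squared errors, over all adaptive designs and all estimators. We assume Gaussian outcomes with known variances, known EMR means, integer Neyman counts and no bound on the EMR bias. For every $\Gamma>0$ and every number $K$ of subpopulations, the Stein effect disappears: the Neyman design with differences in means is the only minimax procedure. For homogeneous subpopulations, we then study the least increase in worst-case risk that buys a given efficiency gain. With a fixed number of subjects per subpopulation, this price is exponentially small in $K$, and we find its exact exponent. When $K$ and the subpopulation sizes both grow, the relative price in a trial of $n$ subjects vanishes if and only if $n\Gamma^2=o(K^2)$. If control counts are capped at a constant multiple of the Neyman counts, the condition becomes $n\Gamma^2=o(K^{3/2})$.

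## 1 INTRODUCTION

### 1.1 Motivation and Contribution

A digital clinical trial revises enrollment and treatment assignment as outcomes arrive. Ruan, Wang, Wang and Wei (2024) combine such a trial with control-only EMRs from the target population, and they distinguish two failures of transportability. *On the one hand*, trial controls may differ from EMR controls by an amount $u$, which the data can reveal. *On the other hand*, the treatment effect in the trial may differ from the target effect by an amount $\delta$, which the data cannot reveal. Their robust design bounds both quantities and optimizes the allocation for one fixed estimator.

Because $u$ can be estimated, one may hope to dispense with its bound. The ideal procedure would gain efficiency when the records transport and never lose to a classical randomized controlled trial (RCT) when they do not. If $\delta=0$, Stein shrinkage achieves this with three or more comparable subpopulations. We ask how much of this ideal survives when $|\delta|\le\Gamma$. All results concern the Gaussian model of Section 2.

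From a theoretical perspective, we first show that any $\Gamma>0$ makes the classical RCT the unique minimax procedure in every dimension (Theorem 1). Second, for many homogeneous subpopulations of fixed size, we determine the trade-off between efficiency and the exponential rate of the excess worst-case risk (Theorem 2). The rate is the value of an optimal stopping problem. For moderate gains it is a single Kullback–Leibler divergence. Third, when the subpopulation sizes also grow, we determine exactly when the relative excess can vanish (Theorem 3).

From a methodological perspective, we give two designs that match these lower bounds. The first adds a small correction to a test-then-borrow rule. The correction is built from a betting process, and the risk it saves pays for almost all erroneous borrowing.

From an application perspective, the results identify a use for digital enrollment. Enrolling many controls in a few randomly chosen subpopulations raises the tolerable order of $n\Gamma^2$ from $K^{3/2}$ to $K^2$.

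### 1.2 Related Literature

The closest work applies the phenomenon of Stein (1956) to data integration. Green and Strawderman (1991) shrink an unbiased estimator toward a possibly biased one and obtain uniform improvement. Rosenman et al. (2023) develop this idea for stratified experiments, and Rosenman and Miratrix (2022) choose the allocation with shrinkage in mind. These guarantees assume that the experiment is unbiased for the target. Theorem 1 shows that their worst-case analogue fails under any relaxation of that assumption in all subpopulations.

Our formulation follows Hodges and Lehmann (1952) and Bickel (1984), who trade risk on a submodel against maximum risk. Armstrong et al. (2023) compute such trade-offs for a scalar target. In that work the design is fixed and the target is identified.

Our proofs draw on several earlier ideas. Hodges and Lehmann (1951) proved admissibility through the information inequality, whose sequential form is due to Wolfowitz (1947). Our change of measure is the one used in the Chernoff–Stein lemma. Exponentially small loss against a default strategy appears in online prediction (Kapralov and Panigrahy, 2011), and our correction resembles coin betting (Orabona and Pál, 2016). Probing at geometrically spaced precisions goes back to Levin (1985).

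## 2 PROBLEM SETUP

There are $K$ subpopulations with known weights $p_k>0$. We treat the EMR control means as known and subtract them from the outcomes. A *cell* $(d,k)$ consists of an arm $d\in\{0,1\}$ and a subpopulation $k$. Each cell holds an independent sequence of i.i.d. $N(\mu_{dk},\sigma_{dk}^2)$ outcomes, revealed in order. The variances are known and positive, and $\mu\in\mathbb R^{2K}$ is unknown. Put
$$u_k=\mu_{0k},\qquad \theta_k=\mu_{1k}-\mu_{0k},\qquad \tau_k=\theta_k-\delta_k,\qquad |\delta_k|\le\Gamma_k .$$
Here $\theta_k$ is the effect in the trial and $\tau_k$ is the target effect. Perfect transportability means $u=\delta=0$.

A *procedure* chooses the cells of $n$ subjects one at a time, using past outcomes and an independent random seed. It then reports $\hat\tau\in\mathbb R^K$. This covers multi-stage designs that revise enrollment proportions and assignment probabilities. Let $n_{dk}$ be the final counts, $\varepsilon_k=\hat\tau_k-\theta_k$ and $b_k=\mathbb E_\mu\varepsilon_k$. Then
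$$\sup_{\delta}\sum_kp_k^2\,\mathbb E_\mu(\hat\tau_k-\tau_k)^2=\sum_kp_k^2\Gamma_k^2+R(\mu),\qquad R(\mu)=\sum_kp_k^2\big(\mathbb E_\mu\varepsilon_k^2+2\Gamma_k|b_k|\big).\tag{1}$$
This is the objective in Problem 3 of Ruan et al. (2024) for a large EMR, with their subpopulation-specific sensitivity parameters and an arbitrary estimator. The procedure affects only $R$.

**Assumption 1.** *The Neyman counts $\nu_{dk}=np_k\sigma_{dk}/\sum_{d',k'}p_{k'}\sigma_{d'k'}$ are integers, and $\Gamma_k>0$ for all $k$.*

The *classical RCT* uses these counts and reports differences in means. Its risk $R$ is the constant $V=\sum_kp_k^2(v_{0k}+v_{1k})$, where $v_{dk}=\sigma_{dk}^2/\nu_{dk}$. Our asymptotic results need one more condition.

**Assumption 2 (Homogeneity).** *For all $k$, $p_k=1/K$, $\Gamma_k=\Gamma$, $\sigma_{0k}=1$ and $\sigma_{1k}=\sigma_1$.*

The value $\sigma_{0k}=1$ fixes the units. Under Assumption 2 we drop the index $k$ and write
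$$\nu=\nu_0+\nu_1=n/K,\qquad v=v_0+v_1,\qquad \lambda=\Gamma\nu_0,\qquad\gamma=\Gamma\sqrt{\nu_0}.$$
Note that $\sigma_1=\nu_1/\nu_0$, $v_0=1/\nu_0$ and $K^2V=Kv=n/\nu_0^2$.

## 3 THE LIMITS OF DIGITAL CLINICAL TRIALS

We evaluate a procedure under perfect and imperfect transportability by
$$\text{relative risk}=\sup_{\mu:\,u=0}\frac{\sum_kp_k^2\,\mathbb E_\mu\varepsilon_k^2}{V},\qquad \text{price}=\sup_{\mu}\frac{R(\mu)}V-1 .$$

**Problem 1.** *For $r<1$, find the infimum $\mathcal P(r)$ of the price over procedures with relative risk at most $r$.*

If $\Gamma$ were zero in the homogeneous model with $K\ge3$, James–Stein shrinkage of the control means would have price zero and relative risk $(v_1+2v_0/K)/v<1$.

For $\Gamma>0$, the answer involves a problem about a single subpopulation. Let $\mathrm{Lap}(\lambda)$ be the law with density $\pi(u)=\frac\lambda2e^{-\lambda|u|}$, and put
$$L_j(x)=\int e^{ux-ju^2/2}\pi(u)\,du,\qquad \ell_j(x)=-\log L_j(x).$$
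Let $S_j$ be the sum of the first $j$ control outcomes, and let $\mathbb E_u$ denote expectation when their mean is $u$. A *stopping rule* is a possibly randomized stopping time $T\in\{1,\dots,\nu_0\}$ for these outcomes. We abbreviate $L_T=L_T(S_T)$ and $\ell_T=\ell_T(S_T)$.

**Problem 2.** *For $t\in[1,\nu_0]$, find $J(t)=\sup\{\mathbb E_0\ell_T:\ \mathbb E_0T\le t\}$.*

Thus $J(t)$ is the most evidence for $u=0$ against $u\sim\mathrm{Lap}(\lambda)$ that $t$ controls can supply on average. The function $J$ is positive and nondecreasing. It is concave because stopping rules can be mixed.

Controls that are not enrolled can be replaced by treated subjects. Let $h$ be the piecewise linear function on $[1,\infty)$ with $h(j)=1/j$ at the integers. Using $t$ controls per subpopulation and then relying on the EMR gives relative risk
$$\rho(t)=\sigma_1^2h(\nu-t)/v .$$
This function is strictly increasing, and $\rho(\nu_0)=\nu_1/\nu$.

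**Remark 1 (Solution with a full control arm).** Under $u=0$, $\ell_j(S_j)$ is a submartingale. Hence
$$J(\nu_0)=I(\gamma):=\mathrm{KL}\big(N(0,1)\,\big\|\,N(0,1)*\mathrm{Lap}(\gamma)\big).$$
Let $X\sim N(0,1)$ and $\vartheta\sim\mathrm{Lap}(\gamma)$ be independent. Jensen's inequality and $\log\cosh y\ge y^2/2-y^4/12$ give
$$I(\gamma)\le\mathbb E\big[\vartheta^2/2-\log\cosh(\vartheta X)\big]\le6\gamma^{-4}.\tag{2}$$

## 4 DESIGN STRATEGIES IN TWO SETTINGS

Both designs operate under Assumptions 1–2. We write $\bar Y_{dk}$ for a cell's sample mean.

### 4.1 Design for Subpopulations of Fixed Size

Fix a stopping rule $T$ and put $D=\mathbb E_0\ell_T$. We make $T$ *symmetric* by applying it to the outcomes multiplied by an independent random sign. This changes neither $D$ nor $\mathbb E_0T$. Choose $0<\eta<D/5$, and choose $\beta>0$ with $2\beta+2\Gamma\sqrt{2\beta}\le v_0/4$. Let $\psi$ be the bounded function supplied by Lemma 2 below.

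**Algorithm 1**

1. *Screening.* Independently in each subpopulation, enroll controls until time $T_k$. Let $\xi_k$ be the first control outcome, and compute
$$w_k=\frac{1/L_{T_k}+\eta}{1+3\eta},\qquad M_k=e^{-K(D-5\eta)}\prod_{j=1}^kw_j\quad(0\le k\le K).$$
2. *Borrowing.* On the event $A=\{M_K\ge e^{\eta K},\ \|\xi\|^2\le(1+\beta)K\}$, spread the remaining subjects as evenly as possible over the treated cells. Report $\hat\tau_k=\bar Y_{1k}$.
3. *Fallback.* Otherwise, complete the Neyman counts and report $\hat\tau_k=\bar Y_{1k}-\bar Y_{0k}+g_k$, where
$$g_k=H_k\psi(\xi_k)/K,\qquad H_k=M_{k-1}\,1\{\max_{j<k}M_j<1\}.$$

### 4.2 Design for Growing Subpopulations

When $\gamma$ is large, a bias far below one standard error matters in (1). The second design detects such a bias by probing a few subpopulations deeply. It uses a small $\epsilon>0$ for which $\epsilon\nu_0$ is an integer.

**Algorithm 2**

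1. *Broad screen.* Enroll $\epsilon\nu_0$ controls in every subpopulation. The screen passes if $\epsilon\nu_0\sum_k\bar Y_{0k}^2\le K+\sqrt K/\epsilon$.
2. *Deep probes.* For each $j\ge0$ with $a_j:=2^j\epsilon/\gamma\le1$, draw $3^j$ subpopulations uniformly with replacement. For each draw, enroll $\lceil\nu_0(j+1)/(\epsilon a_j^2)\rceil$ new controls. The probe passes if their mean has absolute value at most $a_j/\sqrt{\nu_0}$.
3. *Second stage.* If all checks pass, treat $\lfloor(1-2\epsilon)\nu\rfloor$ subjects per subpopulation and report their means. Otherwise, enroll $\lfloor(1-2\epsilon)\nu_d\rfloor$ new subjects in each cell $(d,k)$ and report their differences in means. Any remaining subjects are treated and their outcomes are not used.

## 5 THEORETICAL INVESTIGATION

All proofs are in the Supplementary Materials. The lower bounds come from one inequality. Let $U_{dk}$ be the sum of $Y-\mu_{dk}$ over the observed outcomes $Y$ in cell $(d,k)$, and put $Z_k=U_{1k}/\nu_{1k}-U_{0k}/\nu_{0k}$.

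**Lemma 1.** *Suppose Assumption 1 holds. Let the prior $\Pi$ make the $\mu_{dk}$ independent with laws $\mathrm{Lap}(\lambda_{dk})$, where $v_{0k}\lambda_{0k}+v_{1k}\lambda_{1k}\le\Gamma_k$. Then every procedure satisfies*
$$V\cdot\mathrm{price}\ \ge\ \sum_kp_k^2\,\mathbb E_\Pi(\varepsilon_k-Z_k)^2 .$$

**Theorem 1 (No Stein effect).** *Under Assumption 1, for every $K$, a procedure with price at most zero almost surely uses the Neyman counts and reports the differences in means.*

Every efficiency gain therefore has a positive price. The next lemma supplies the correction that makes this price as small as possible.

**Lemma 2.** *Under Assumptions 1–2, let $T$ be a symmetric stopping rule and let $\eta>0$. There is a bounded function $\psi$ such that $\Psi(u)=\mathbb E\,\psi(u+N(0,1))$ satisfies*
$$\Psi'(u)-\lambda|\Psi(u)|\ \ge\ \mathbb E_u[1/L_T]-1-\eta\qquad\text{for all }u\in\mathbb R.$$

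**Theorem 2 (Exact exponent).** *Under Assumptions 1–2, fix $\nu_0,\nu_1,\Gamma$ and $r\in(\rho(1),1)$. Let $t_r=\max\{t\in[1,\nu_0]:\rho(t)\le r\}$. Then*
$$\lim_{K\to\infty}-\frac1K\log\mathcal P(r)=J(t_r).$$
*In particular, the limit is $I(\gamma)$ when $r\ge\nu_1/\nu$. With suitable inputs, Algorithm 1 attains any exponent below $J(t_r)$. For $r<\rho(1)$, $\mathcal P(r)=\infty$.*

**Remark 2 (Finite EMRs).** The lower bounds apply to EMRs of any size, since a finite EMR can be simulated from the random seed. Theorem 2 holds in full if the EMR means are estimated independently of the trial, with mean squared errors tending uniformly to zero (Section C).

Lastly, we let the subpopulations grow. Fix $C_0\ge1$, and let $\mathcal P_{\rm cap}(r)$ be the value of Problem 1 over procedures with $n_{0k}\le C_0\nu_0$ for all $k$.

**Theorem 3 (Thresholds).** *Under Assumptions 1–2, fix $\sigma_1$ and $r\in(\sigma_1^2/(1+\sigma_1)^2,\,1)$. Let $K\to\infty$ and $n/K\to\infty$, with $\Gamma$ allowed to vary. Then:*

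*(a) $\mathcal P(r)\to0$ if and only if $n\Gamma^2/K^2\to0$.*

*(b) $\mathcal P_{\rm cap}(r)\to0$ if and only if $n\Gamma^2/K^{3/2}\to0$.*

*Two stages suffice in both cases. The necessity in (a) does not require $K\to\infty$.*

In particular, the price of a fixed gain stays bounded away from zero when $K$ and $\Gamma$ are fixed and $n\to\infty$, which is the regime of Ruan et al. (2024).

## 6 DISCUSSION

An unidentifiable bias adds a term to the risk that is linear in the estimator's own bias. This term removes the Stein effect, and Theorems 2–3 measure what remains of it.

The results have several limits. They concern the vector of subpopulation effects, as criterion (1) does, and not the overall average effect. They leave $u$ unrestricted, so Theorem 1 does not apply when a bound on $u$ is trusted. The lower bounds cover designs whose assignment probabilities stay away from zero and one, but our two algorithms do not obey that restriction. We have not assessed the algorithms in finite samples.

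# Supplementary Materials

Throughout, "the data" include the random seed.

## A Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* We may assume that the price is finite, so $\mathbb E_\mu\varepsilon_k^2$ is bounded in $\mu$. The $U_{dk}$ are terminal values of orthogonal martingales, and $\mathbb E U_{dk}^2=\sigma_{dk}^2\,\mathbb En_{dk}$. The ratio $p_k\sigma_{dk}/\nu_{dk}$ is the same in every cell, and $\sum n_{dk}=\sum\nu_{dk}$. Hence, for every design,
$$\sum_kp_k^2\,\mathbb E_\mu Z_k^2=V.$$

The score for $\mu_{dk}$ is $U_{dk}/\sigma_{dk}^2$. Only $n$ Gaussian outcomes are observed, so likelihood ratios have locally bounded moments of all orders. We may therefore differentiate $\mathbb E_\mu\hat\tau_k$ under the integral. With $\partial_{dk}=\partial/\partial\mu_{dk}$, this gives
$$\mathbb E_\mu[\varepsilon_kZ_k]=v_{1k}(1+\partial_{1k}b_k)+v_{0k}(1-\partial_{0k}b_k).$$
By Cauchy–Schwarz, $b_k$ and its first derivatives are bounded. Expanding the square yields
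$$R(\mu)-V=\sum_kp_k^2\Big\{\mathbb E_\mu(\varepsilon_k-Z_k)^2+2\big(v_{1k}\partial_{1k}b_k-v_{0k}\partial_{0k}b_k+\Gamma_k|b_k|\big)\Big\}.$$
Integration by parts gives $\int\partial_{dk}b_k\,d\Pi=\lambda_{dk}\int\mathrm{sgn}(\mu_{dk})\,b_k\,d\Pi$. By the condition on the rates, the second term in braces has nonnegative $\Pi$-average. □

*Proof of Theorem 1.* Under any product of Laplace priors, the $\mu_{dk}$ are independent given the data. Consider a cell with prior rate $\lambda'$, variance $\sigma^2$ and $j$ outcomes with sum $y$. Its posterior density is proportional to $\exp\{-\lambda'|x|+(xy-jx^2/2)/\sigma^2\}$. If $\omega^2$ is the posterior variance, integration by parts gives
$$1=\mathrm{Cov}\big(x,\ \lambda'\,\mathrm{sgn}(x)+jx/\sigma^2\big)\le\lambda'\omega+j\omega^2/\sigma^2.$$
It follows that
$$\omega\ge(\lambda'+\sqrt j/\sigma)^{-1}.\tag{A.1}$$
Given the data, $\varepsilon_k-Z_k$ is affine in $(\mu_{0k},\mu_{1k})$, with coefficients $\pm(n_{dk}/\nu_{dk}-1)$. Therefore
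$$\mathbb E\big[(\varepsilon_k-Z_k)^2\mid\text{data}\big]\ge\sum_{d}\frac{(n_{dk}/\nu_{dk}-1)^2}{(\lambda_{dk}+\sqrt{n_{dk}}/\sigma_{dk})^2}.\tag{A.2}$$

Suppose the price is at most zero. Since all $\Gamma_k>0$, a prior as in Lemma 1 exists, and $\varepsilon=Z$ almost surely under it. By (A.2), $n_{dk}=\nu_{dk}$ for all cells. With these counts, $\varepsilon=Z$ says that $\hat\tau$ is the vector of differences in means. The laws of the data for different $\mu$ are equivalent, so the conclusion holds for every $\mu$. □

## B Proof of the lower bound in Theorem 2

Put $\lambda_1=\Gamma/(2Kv_1)$. Let $Q$ be the joint law of $\mu$ and the outcomes when $\mu_{1k}\sim\mathrm{Lap}(\lambda_1)$ and $u_k\sim\mathrm{Lap}(\lambda)$, all independently. Let $Q_0$ be the corresponding law with $u=0$.

Lemma 1 applies with rates $\lambda_1$ and $\lambda(1-\frac1{2K})$. That prior has density at least $(1-\frac1{2K})^K\ge\frac12$ times the prior density of $Q$. Hence, for all $K,\nu,\Gamma$,
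$$\mathbb E_Q\|\varepsilon-Z\|^2\le2Kv\cdot\mathrm{price}.\tag{B.1}$$

**Step 1: controls reduce efficiency.** A procedure with finite price samples every cell almost surely. Indeed, on the event that a cell is never sampled, the law of the data does not depend on that cell's mean. If this event had positive probability, the risk would be unbounded.

Let $\bar n_0=K^{-1}\sum_kn_{0k}\ge1$. The Bayes risk under $Q_0$ is at least the expected sum of the posterior variances of the $\mu_{1k}$. By (A.1) and the convexity of $h$,
$$\text{relative risk}\ \ge\ (1+\lambda_1\sigma_1)^{-2}\,\frac{\sigma_1^2}{v}\,\mathbb E_{Q_0}h(\nu-\bar n_0).\tag{B.2}$$
This argument works for any $\lambda_1>0$. Letting $\lambda_1\downarrow0$ proves the claim for $r<\rho(1)$.

Now fix $r\in(\rho(1),1)$ and $\alpha>\alpha'>J(t_r)$. Suppose that, for infinitely many $K$, some procedure has relative risk at most $r$ and price at most $e^{-\alpha K}$. We derive a contradiction along this sequence.

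**Step 2: leaving the classical RCT requires evidence.** Let $\varsigma$ be the number of outcomes observed when the procedure first selects a cell that has already reached its Neyman count. Set $\varsigma=n$ if this never happens, in which case all counts equal the Neyman counts.

Let $\mathcal E$ be the event that $\varsigma<n$, or that $\varsigma=n$ and $\hat\tau$ is at Euclidean distance more than one from the differences in means. The data up to the stopping time $\varsigma$ determine $\mathcal E$.

The nonzero terms in (A.2) are bounded below by a positive constant independent of $K$. On $\mathcal E\cap\{\varsigma=n\}$ we have $\|\varepsilon-Z\|>1$. So (B.1) gives $Q(\mathcal E)\le CKe^{-\alpha K}$.

Let $N_k\le\nu_0$ be the control count in subpopulation $k$ at time $\varsigma$, and let $S_{kj}$ be its partial sums. On the data up to $\varsigma$, the likelihood ratio is $dQ/dQ_0=e^{-\Lambda}$, where $\Lambda=\sum_k\ell_{N_k}(S_{kN_k})$ and $\ell_0=0$. Therefore
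$$Q_0(\mathcal E,\ \Lambda\le\alpha'K)\le e^{\alpha'K}Q(\mathcal E)\to0.\tag{B.3}$$

**Step 3: evidence requires controls.** Choose $a\ge0$ with $J(t)\le J(t_r)+a(t-t_r)$ on $[1,\nu_0]$. If $t_r=\nu_0$, take $a=0$. Otherwise $t_r$ is an interior point, and concavity supplies $a$. With $X\sim N(0,1)$, define
$$F_{\nu_0}(x)=\ell_{\nu_0}(x)-a\nu_0,\qquad F_j(x)=\max\{\ell_j(x)-aj,\ \mathbb EF_{j+1}(x+X)\}\quad(1\le j<\nu_0),$$
and $F_0=\mathbb EF_1(X)$. Backward induction gives $F_0=\sup_T\mathbb E_0(\ell_T-aT)$. Hence $-a\le F_0\le J(t_r)-at_r$.

Under $Q_0$, put $d_{kj}=F_j(S_{kj})-\mathbb E[F_j(S_{kj})\mid S_{k,j-1}]$. The recursion implies
$$\ell_{N_k}(S_{kN_k})-a\max(N_k,1)\le F_0+\sum_{j\le N_k}d_{kj}.$$
Taken in order of observation, the $d_{kj}$ are martingale differences. For $j\ge1$ we have $L_j(0)\le L_j(x)\le e^{x^2/(2j)}$, so $|F_j(x)|\le C(1+x^2)$. The variance of $\sum_k\sum_{j\le N_k}d_{kj}$ is thus at most $\sum_k\sum_{j\le\nu_0}\mathbb Ed_{kj}^2=O(K)$. Since $\max(N_k,1)\le n_{0k}$, we obtain
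$$\Lambda/K\le J(t_r)+a(\bar n_0-t_r)+o_{Q_0}(1).\tag{B.4}$$

**Step 4: conclusion.** Suppose $t_r=\nu_0$. Then (B.3) and (B.4) give $Q_0(\mathcal E)\to0$. Outside $\mathcal E$, $\varepsilon$ is within distance one of the error of the classical RCT, which has law $N(0,vI_K)$. The relative risk is therefore at least $1-o(1)$, a contradiction.

Suppose $t_r<\nu_0$. Outside $\mathcal E$ we have $\bar n_0=\nu_0$. On $\mathcal E$, apart from an event of vanishing probability, (B.3) and (B.4) give $a(\bar n_0-t_r)\ge(\alpha'-J(t_r))/2$. So some fixed $t'\in(t_r,\nu_0]$ satisfies $Q_0(\bar n_0\ge t')\to1$. Since $\lambda_1\to0$, (B.2) makes the relative risk at least $\rho(t')-o(1)$. This contradicts $\rho(t')>r$. □

## C Proof of Lemma 2 and the upper bound in Theorem 2

*Proof of Lemma 2.* Put $W(u)=\mathbb E_u[1/L_T]$. This function is even because $T$ is symmetric. It is bounded and Lipschitz because $1/L_T$ is a bounded function of the seed and $\nu_0$ Gaussian outcomes.

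For $c\ge0$ and real $t>0$, let
$$q(t,x)=\frac1{L_t(x)}\int_{|u|>c}e^{ux-tu^2/2}\pi(u)\,du.$$
The operator $\partial_t+\frac12\partial_x^2$ annihilates both the numerator and the denominator. Hence
$$(\partial_t+\tfrac12\partial_x^2)\,q=-\partial_xq\cdot\partial_x\log L_t .$$
Let $y>0$ have density proportional to $\cosh(yx)e^{-ty^2/2}\pi(y)$. Then $\partial_x\log L_t=\mathbb E[y\tanh(yx)]$ and $\partial_xq=\mathrm{Cov}(1\{y>c\},\,y\tanh(yx))$. Both are nonnegative for $x\ge0$ and nonpositive for $x\le0$.

By Itô's formula, $q$ evaluated along standard Brownian motion is a bounded supermartingale. It starts at $\int_{|u|>c}\pi$, since $q$ is continuous at $(0,0)$. Under $u=0$, $S_j$ is Brownian motion at integer times. A change of measure and optional stopping give
$$\int_{|u|>c}W\pi=\mathbb E_0\,q(T,S_T)\le\int_{|u|>c}\pi,$$
with equality at $c=0$.

Define $\Psi_0(u)=\pi(u)^{-1}\int_u^\infty(1-W)\pi$ for $u\ge0$. The last display shows that $\Psi_0(0)=0$ and $\Psi_0\ge0$, while $W\ge0$ gives $\Psi_0\le1/\lambda$. Extend $\Psi_0$ to an odd function. Differentiation gives
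$$\Psi_0'-\lambda|\Psi_0|=W-1\quad\text{on }\mathbb R.$$
In particular, $\Psi_0$ and $\Psi_0'$ are bounded and Lipschitz.

Take a real even Schwartz function $\kappa$ with integral one and compactly supported Fourier transform $\hat\kappa$. After rescaling $\kappa$ to concentrate near zero, $\Psi=\Psi_0*\kappa$ satisfies $|\Psi'-\Psi_0'|+\lambda|\Psi-\Psi_0|\le\eta$ everywhere. Let $\tilde\kappa$ be the Schwartz function with Fourier transform $\hat\kappa(\omega)e^{\omega^2/2}$. Then $\psi=\Psi_0*\tilde\kappa$ is bounded, and its convolution with $N(0,1)$ is $\Psi$. □

We now show that Algorithm 1 has relative risk $\rho(\mathbb E_0T)+o(1)$ and, for large $K$, price at most $M_0=e^{-K(D-5\eta)}$. This proves the upper bound. Indeed, take a rule nearly optimal for $J(t_r)$ and mix it slightly with $T\equiv1$, so that $\rho(\mathbb E_0T)<r$. Then take $\eta$ small.

Below, constants do not depend on $K$ or $\mu$. Let $\zeta_k$ be the mean of the first $\nu_0$ control outcomes in subpopulation $k$, whether observed or not, minus $u_k$. Then $\zeta\sim N(0,v_0I_K)$. The vector $g$ is defined both on and off $A$, and $\|g\|\le\|\psi\|_\infty/\sqrt K\le1$ for large $K$. Put $x=\zeta-g$.

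**Step 1: risk decomposition.** Given the seed and the control sequences, the treated errors are centered. Their total variance is $Kv_1$ off $A$. On $A$ it is $K\sigma_1^2h(\nu-\bar T)\le Kv_1$, where $\bar T=K^{-1}\sum_kT_k$. The rest of $\varepsilon$ equals $u$ on $A$ and $-x$ off $A$. Thus $b=\mathbb Eg+\mathbb E[1_A(u+x)]$.

Let $s\in\{\pm1\}^K$ be the sign vector of $\mathbb E[1_A(u+x)]$, which is nonrandom. Then
$$K^2(R-V)\le\Delta+\mathbb E[1_A\Xi],\tag{C.1}$$
where
$$\Delta=\mathbb E\|g\|^2-2\,\mathbb E[g\cdot\zeta]+2\Gamma\|\mathbb Eg\|_1,\qquad \Xi=\|u\|^2-\|x\|^2+2\Gamma\,s\cdot(u+x).$$

Suppose $u=0$. Since $\mathbb E_0\log w_k\ge D-3\eta$, the law of large numbers gives $\mathbb P(A)\to1$ and $\bar T\to\mathbb E_0T$. Cauchy–Schwarz gives $\mathbb E[1_{A^c}\|x\|^2]=o(K)$. The relative risk therefore tends to $\rho(\mathbb E_0T)$.

**Step 2: the saving from the correction.** The weight $H_k\in[0,1]$ is independent of subpopulation $k$. Also $\mathbb E[\psi(\xi_k)\zeta_k]=v_0\Psi'(u_k)$ and $\Gamma=v_0\lambda$. Hence
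$$\Delta\le\frac1K\sum_k\mathbb EH_k\Big\{\frac{\|\psi\|_\infty^2}K-2v_0\big(\Psi'(u_k)-\lambda|\Psi(u_k)|\big)\Big\}.$$
Lemma 2 says that $\Psi'(u_k)-\lambda|\Psi(u_k)|\ge(1+3\eta)(\mathbb Ew_k-1)+\eta$. Put $c_0=2v_0(1+3\eta)$. For $K\ge\|\psi\|_\infty^2/(2v_0\eta)$ we get
$$\Delta\le-\frac{c_0}K\,\mathbb E\sum_kH_k(w_k-1).$$
The sum telescopes to $M_{k^*}-M_0$, where $k^*$ is the first $k$ with $M_k\ge1$, or $K$ if there is none. With $G=\{M_K\ge1\}$, we have $M_{k^*}\ge1_G$. Therefore
$$\Delta\le\frac{c_0}K\big(M_0-\mathbb P(G)\big).\tag{C.2}$$

**Step 3: comparing $A$ with $G$.** We use the following case of the inequality of Finner (1992). If $X_1,\dots,X_B$ are independent and $G_i$ is an event determined by $(X_j)_{j\ne i}$, then $\mathbb P(\bigcap_iG_i)^{B-1}\le\prod_i\mathbb P(G_i)$.

The variables $|\log w_k|$ are bounded by a constant $C_w$. Fix an integer $B\ge2$ with $C_w\lceil K/B\rceil\le\eta K/2$ for large $K$. Split the subpopulations into $B$ blocks of size at most $\lceil K/B\rceil$, and put
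$$G_i=\Big\{M_0\prod_{k\notin\text{block }i}w_k\ge e^{\eta K/2}\Big\}.$$
Then $A\subseteq G_i\subseteq G$ for every $i$, so
$$\mathbb P(A)^{1-1/B}\le\mathbb P(G).\tag{C.3}$$

**Step 4: the loss from borrowing.** We claim that, for large $K$,
$$\mathbb P(A,\ \Xi>0)\le Ce^{-c(K+\|u\|^2)}.\tag{C.4}$$
First let $\|u\|^2\le2\beta K$. The choice of $\beta$ gives $\|u\|^2+2\Gamma s\cdot u\le v_0K/4$. Since $\|g\|\le1$, the event $\Xi>0$ then requires $\|\zeta\|^2<3v_0K/4$ or $2\Gamma s\cdot\zeta>v_0K/4$. Both events have exponentially small probability.

Next let $\|u\|^2>2\beta K$. For $z>0$, Markov's inequality applied to $e^{-z\|\xi\|^2}$ gives
$$\mathbb P(A)\le\exp\Big\{z(\beta+z)K-\frac{z\|u\|^2}{1+2z}\Big\}.$$
A small fixed $z$ proves (C.4).

Finally, $(\mathbb E\,\Xi^{2B})^{1/(2B)}\le C(K+\|u\|^2)$. Hölder's inequality with (C.3) and (C.4) shows that, for large $K$ and all $\mu$,
$$\mathbb E[1_A\Xi]\le\mathbb P(A)^{1-1/B}\,(\mathbb E\,\Xi^{2B})^{1/(2B)}\,\mathbb P(A,\Xi>0)^{1/(2B)}\le\frac{c_0}K\,\mathbb P(G).$$
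Combining this with (C.1) and (C.2), the price is at most $c_0M_0/(K^2v)$, which is at most $M_0$ for large $K$. □

*Proof of Remark 2.* Run Algorithm 1 with the estimated EMR means and condition on them. The estimation errors only shift $\mu$, so the price bound holds conditionally. By Jensen's inequality it also holds unconditionally. Under perfect transportability, the shifted vector $u$ satisfies $\mathbb E\|u\|^2=o(K)$. Since $\mathbb E_u\log w$ and $\mathbb E_uT$ are Lipschitz in $u$, the limits in Step 1 are unchanged. □

## D Proof of Theorem 3

Since $n\Gamma^2=(1+\sigma_1)K\gamma^2$, the conditions in (a) and (b) are $\gamma^2=o(K)$ and $\gamma^4=o(K)$, respectively.

**Necessity.** Suppose that, along a subsequence, procedures have relative risk at most $r$ and price tending to zero. Suppose also that $K/\gamma^2$ is bounded in case (a), or that $K/\gamma^4$ is bounded in case (b).

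Let $\varepsilon^0$ and $Z^0$ be $\varepsilon$ and $Z$ computed from the same data with $u$ replaced by zero. Then
$$\varepsilon-Z=\varepsilon^0-Z^0+y,\qquad y_k=u_k(1-n_{0k}/\nu_0).$$
By (B.1), $\|\varepsilon-Z\|^2=o_Q(Kv)$. We claim that
$$\|\varepsilon^0-Z^0\|^2=o_{Q_0}(Kv).\tag{D.1}$$
We use the inequality $P'(E)\log(1/P(E))\le\mathrm{KL}(P'\|P)+\log2$. When the divergence is bounded, it shows that $P(E)\to0$ implies $P'(E)\to0$.

In case (a), let $\tilde Q$ draw the treated means and the data from $Q_0$, and independently draw $u$ from $\mathrm{Lap}(\lambda)^{\otimes K}$. Then
$$\mathrm{KL}(\tilde Q\|Q)=\tfrac12\,\mathbb E_{\tilde Q}\sum_kn_{0k}u_k^2\le n/\lambda^2=(1+\sigma_1)K/\gamma^2.$$
Hence $\|\varepsilon^0-Z^0+y\|^2=o_{\tilde Q}(Kv)$. The law $\tilde Q$ is invariant under $u\mapsto-u$, so the same holds with $-y$. Averaging the two vectors proves (D.1).

In case (b), $\gamma\to\infty$, so $\mathbb E_Q\|y\|^2\le2C_0^2Kv_0/\gamma^2=o(Kv)$. Thus $\|\varepsilon^0-Z^0\|^2=o_Q(Kv)$. The data use at most $j=\lfloor C_0\nu_0\rfloor$ controls per subpopulation. On the treated means and the data, the data processing inequality and (2) give
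$$\mathrm{KL}(Q_0\|Q)\le K\,I(\lambda/\sqrt j)\le6C_0^2K/\gamma^4.$$
This again proves (D.1).

Under $Q_0$, $\nu_0Z^0$ is the terminal value of an $n$-step martingale. Each step adds an independent standard normal variable to a predictably chosen coordinate. Step $i+1$ increases the second moment of the norm by one and the fourth moment by at most $6i+3$. Since $Kv=n/\nu_0^2$, the variable $\|Z^0\|^2/(Kv)$ has mean one and second moment at most three. Uniform integrability and (D.1) now give $\liminf\mathbb E_{Q_0}\|\varepsilon^0\|^2/(Kv)\ge1$. This contradicts $r<1$. Case (a) did not use $K\to\infty$.

**Sufficiency.** The price is nondecreasing in $\Gamma$, so we may assume $\gamma\ge1$. For (a), choose $\epsilon\to0$ with $\epsilon\nu_0$ an integer and $\gamma^2/K=o(\epsilon^4)$. This is possible because $\nu_0\to\infty$. The probes in Algorithm 2 use at most
$$\sum_{j\ge0}3^j\cdot\frac{2\nu_0(j+1)\gamma^2}{4^j\epsilon^3}=\frac{32\nu_0\gamma^2}{\epsilon^3}=o(\epsilon n)$$
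subjects, so the algorithm respects the budget.

Let $A$ now be the event that all checks pass, and put $\vartheta=\sqrt{\nu_0}\,u$. At $u=0$,
$$\mathbb P(A^c)\le2\epsilon^2+2\sum_{j\ge0}3^je^{-(j+1)/(2\epsilon)}\to0.$$
The relative risk therefore tends to $\sigma_1^2/(\nu v)=\sigma_1^2/(1+\sigma_1)^2<r$. The second stage uses new subjects, so uniformly in $\mu$,
$$K^2R\le(1+o(1))Kv+v_0\,\mathbb P(A)\big(\|\vartheta\|^2+2\gamma\|\vartheta\|_1\big).\tag{D.2}$$

The screening statistic is chi-squared with $K$ degrees of freedom and noncentrality $z=\epsilon\|\vartheta\|^2$. If $z\ge2\sqrt K/\epsilon$, Chebyshev's inequality gives $\mathbb P(A)\le4(2K+4z)/z^2$. In all cases,
$$\mathbb P(A)\|\vartheta\|^2\le20\sqrt K/\epsilon^2.\tag{D.3}$$

Let $f_j$ be the fraction of subpopulations with $|\vartheta_k|>a_j$, and let $f=\sum_j3^jf_j$, summed over the probe levels. A probe at level $j$ fails with probability at least $f_j/2$. The probes are independent, so $\mathbb P(A)\le e^{-f/2}$. Moreover, $\min(|\vartheta_k|,1)\le a_0+\sum_ja_j1\{|\vartheta_k|>a_j\}$. Hence
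$$\mathbb P(A)\,\gamma\sum_k\min(|\vartheta_k|,1)\le\epsilon K(1+f)e^{-f/2}\le2\epsilon K.$$
Since $|\vartheta_k|\le\min(|\vartheta_k|,1)+\vartheta_k^2$, the last term of (D.2) is at most
$$v_0\big\{4\epsilon K+20(1+2\gamma)\sqrt K/\epsilon^2\big\}=o(Kv).$$
Prices are nonnegative by Lemma 1, so this proves (a).

For (b), omit the probes and choose $\epsilon\to0$ with $\epsilon\nu_0$ an integer and $\gamma^4/K=o(\epsilon^4)$. No subpopulation then receives more than $\nu_0$ controls. By Cauchy–Schwarz and (D.3), $\mathbb P(A)\|\vartheta\|_1\le5K^{3/4}/\epsilon$. Together with (D.3), this makes the last term of (D.2) again $o(Kv)$. □
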